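# Which Function-Free Horn Programs Are Hard to Approximate? A Classification of Finite Background Knowledge under Cryptographic Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, under cryptographic hypotheses, when the error of the best non-recursive program of $k$ function-free Horn clauses can be approximated in polynomial time by a hypothesis of any form. The background knowledge is any fixed finite set of ground facts, and the arity $n$ of the target predicate grows. For one clause, a theorem of Chen and Valeriote shows that the background knowledge must have few subpowers. For every fixed $k\ge2$, we show that exactly one further condition is needed: the background knowledge must not simulate addition modulo two different primes. Our first result is unconditional. When both conditions hold, the error is approximable to within $n^{O(k)}$. Our second result assumes that Learning With Errors in dimension $d$ resists time $2^{O(d^\gamma)}$ for some $\gamma>1/2$. When two primes are simulated, two-clause programs cannot be weakly learned, even without noise. Finally, if low-noise linear equations modulo $p$ are hard, the best factor over addition modulo a prime $p$ has exponent exactly $k$.

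## 1 Introduction and motivation

Inductive Logic Programming (ILP) builds Horn programs from examples and background knowledge. Its positive results, such as [13], usually suppose that some program of a restricted class fits the examples perfectly. Robust learning removes this supposition and compares the learner's error with that of the best program in the class.

Nock and Jappy [20] asked how large the ratio of these errors must be, and how it depends on the number of clauses. They stated hardness for constant factors with $k\ge3$ clauses, and for quasi-polynomial factors with polylogarithmically many clauses. Their learner, however, must output a program of the same class. Such hardness may come from the output format alone: $k$-term DNF is hard to learn as $k$-term DNF, and easy to learn as $k$-CNF [21]. One would like to know when the error is out of reach of *every* learner, and what part the background knowledge plays.

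For one clause over fixed background knowledge, the noise-free problem is settled. Idziak et al. [17] give a learning algorithm when the background knowledge has an algebraic property called *few subpowers*. Chen and Valeriote [9] prove cryptographic hardness otherwise. We know of no published classification for two or more clauses. Cohen [10] found a jump in difficulty between one and two clauses, but it relies on recursion.

In this paper we give the classification for every number of clauses, with or without noise, under the hypotheses of section 2. A new obstruction appears at the second clause: the ability of the background knowledge to add modulo two different primes. No other obstruction appears for any fixed number of clauses. For example, two clauses over addition modulo 4 are learnable, while two clauses over addition modulo 6 are not if Learning With Errors (LWE) is sufficiently hard. Boneh et al. [7] conjectured that mixing the moduli 2 and 3 produces hardness. Here we derive it from LWE, for any two primes, with only one clause per prime.

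Section 2 gives the definitions and states the classification. Sections 3 and 4 prove its positive and negative parts. Section 5 shows how the factor grows with the number of clauses, and section 6 draws consequences for learnability.

## 2 An ILP approximation problem

The background knowledge $\mathcal{BK}$ is a fixed finite set of ground facts over a finite set $B$ of constants. A clause has the form
$$\mathit{goal}(X_1,\dots,X_n)\leftarrow \mathit{body},$$
where the body is a conjunction of background atoms and equalities. Constants and extra variables are allowed. Equalities are only a convenience, since substitution removes them.

A clause *covers* $x\in B^n$ if some substitution extending $X=x$ makes its body true in $\mathcal{BK}$. It *defines* the set of tuples it covers. A $k$-clause program has at most $k$ clauses, and covers the union of these sets. An example of [20], with one constant and $n$ unary predicates, is simply a tuple over $B=\{0,1\}$.

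> **Name:** *Approx*$(\mathcal{BK},k)$.
> **Instance:** Integers $n\ge2$ and $S$, a number $\varepsilon>0$, and independent draws from an arbitrary distribution on $B^n\times\{0,1\}$.
> **Feasible Solutions:** Any Boolean circuit computing a map $h:B^n\to\{0,1\}$.
> **Cost Function:** $\mathrm{err}(h)=\Pr_{(x,y)}[h(x)\ne y]$.

Let $\mathrm{opt}$ be the least error of a $k$-clause program of size at most $S$. The problem is *approximable to within* $\alpha$ if a randomized algorithm, in time polynomial in $n$, $S$ and $1/\varepsilon$, achieves $\mathrm{err}(h)\le\alpha\cdot\mathrm{opt}+\varepsilon$ with probability at least $3/4$. Taking $\mathrm{opt}=0$ shows that approximability to within any factor implies PAC learnability with unrestricted hypotheses.

A *polymorphism* is an operation on $B$ which, applied coordinatewise, preserves every background relation. Let $\mathcal C$ be the set of *idempotent* polymorphisms, those with $f(a,\dots,a)=a$. Every set defined by a clause is closed under $\mathcal C$.

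**Definition 1.** $\mathcal{BK}$ has *few subpowers* if, for some $\kappa\ge2$, there is $\Pi\in\mathcal C$ of arity $3+\kappa$ such that, for all $a,b,c$,
$$\Pi(a,a,b;\;c,b,\dots,b)=b,\qquad \Pi(b,a,a;\;b,\dots,c,\dots,b)=b .$$
In the second identity, $c$ may occupy any one of the positions $2,\dots,\kappa$ after the semicolon.

This is a parallelogram operation. Its existence is equivalent to the usual definition of few subpowers [6, 18]; see also [8, Theorem 2.1].

**Definition 2.** $\mathcal{BK}$ *simulates* the prime $p$ if there are an integer $t$, maps $\mathrm{enc}:\mathbb F_p\to B^t$ and $\mathrm{dec}:B^t\to\mathbb F_p$, and a set $\mathrm{Add}\subseteq(B^t)^3$ defined by a clause, such that:

- $\mathrm{dec}(\mathrm{enc}(a))=a$ for all $a$;
- $(\mathrm{enc}(a),\mathrm{enc}(b),\mathrm{enc}(a+b))\in\mathrm{Add}$ for all $a,b$;
- $\mathrm{dec}(u)+\mathrm{dec}(v)=\mathrm{dec}(w)$ for all $(u,v,w)\in\mathrm{Add}$.

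**Lemma 1.** *Suppose $\mathcal{BK}$ simulates $p$. For any system of $r$ homogeneous linear equations in $N$ unknowns over $\mathbb F_p$, some clause of size $O(rN)$ covers $(\mathrm{enc}(a_1),\dots,\mathrm{enc}(a_N))$ exactly when $a$ solves the system.*

*Proof.* Write each equation as a sum of unknowns with repetitions. Chain copies of $\mathrm{Add}$, with fresh variables for the partial sums, starting and ending at $\mathrm{enc}(0)$. A solution satisfies the body through its encoded partial sums. Conversely, applying $\mathrm{dec}$ to a satisfying substitution shows that each sum is zero. □

An *LWE sample* with modulus $Q$ and secret $s\in\mathbb Z_Q^d$ is a pair $(a,\langle a,s\rangle+e \bmod Q)$. Here $a$ is uniform in $\mathbb Z_Q^d$, and $e$ is a centered Gaussian of standard deviation $\sqrt d$, rounded to an integer. We use two hypotheses.

**(L)** There is $\gamma>1/2$ such that, for every efficiently computable modulus $Q(d)$ between $\sqrt d$ and $d^2$, every algorithm running in time $2^{O(d^\gamma)}$ has advantage $o(1)$ in distinguishing LWE samples, with a common uniform secret, from uniform pairs.

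**(F)** Boolean formulas are not polynomially predictable with membership queries.

The noise level in (L) is in the range of Regev's reduction from worst-case lattice problems [22]. The known attacks, even with many samples, take time $2^{d^{1-o(1)}}$. Hypothesis (F) is the one used in [9]. It follows from the hardness of factoring Blum integers [1]. It also follows from pseudorandom functions in $NC^1$, which can be based on LWE [11].

**Theorem 1.** *Every finite background knowledge falls into one of three cases.*

1. *It has few subpowers and simulates at most one prime. Then, for every fixed $k$, Approx$(\mathcal{BK},k)$ is approximable to within $n^{O(k)}$.*
2. *It has few subpowers and simulates at least two primes. Then Approx$(\mathcal{BK},1)$ is approximable to within $n^{O(1)}$. Under* (L), *for every $k\ge2$, Approx$(\mathcal{BK},k)$ is not approximable to within any factor.*
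3. *It does not have few subpowers. Under* (F), *for every $k\ge1$, Approx$(\mathcal{BK},k)$ is not approximable to within any factor.*

Case 3 is known. By Barto's theorem [4], the polymorphisms of such a $\mathcal{BK}$ generate a variety that is not congruence modular. For these structures, Chen and Valeriote [9] prove that a polynomial-time predictor for single clauses contradicts (F). Cases 1 and 2 follow from theorems 2 and 3 below.

## 3 Result on background knowledge simulating at most one prime

**Theorem 2.** *Suppose $\mathcal{BK}$ has few subpowers, and either $k=1$ or $\mathcal{BK}$ simulates at most one prime. Then Approx$(\mathcal{BK},k)$ is approximable to within $n^{O(k)}$, in time polynomial in $n^k$ and $1/\varepsilon$ and independent of $S$. The constants depend only on $\mathcal{BK}$.*

We show that clauses are described by equations of bounded degree, and that only simulated primes are needed as moduli. With a single modulus, the equations of different clauses can be multiplied together.

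On a product of finite sets, an $\mathbb F_p$-valued function has *degree* at most $D$ if it is a linear combination of indicators $[u_I=v]$, where $I$ is a set of at most $D$ coordinates. Degree bounds add under multiplication. They are preserved by composition with coordinatewise maps. A function on a subproduct extends to the whole product with the same bound. For polynomials in the usual sense we say *ordinary degree*.

We begin with a special case.

**Proposition 1.** *Let $V=V_1\times\dots\times V_c$ be a product of finite $\mathbb F_p$-vector spaces, with an operation*
$$(u*v)_l=u_l+v_l+\tau_l(u_{<l},v_{<l}).$$
*Suppose each $\tau_l$ has ordinary degree less than $\Delta$, where $\Delta\ge2$, and vanishes when either argument is $0$. Then every $R\subseteq V$ that contains $0$ and is closed under $*$ is the common zero set of polynomials of ordinary degree at most $\Delta^{c-1}$.*

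*Proof.* Let $R_l$ be the projection of $R$ on the first $l$ layers. The set $W_l=\{z:(0,z)\in R_l\}$ is a subspace of $V_l$.

For $u\in R_{l-1}$, let $E(u)=\{z:(u,z)\in R_l\}$. Clearly $E(u)+W_l\subseteq E(u)$. The map $v\mapsto u*v$ is injective, so some $u'\in R_{l-1}$ satisfies $u*u'=0$. For $z'\in E(u')$ we get $E(u)+z'+\tau_l(u,u')\subseteq W_l$. Hence $E(u)$ is a coset of $W_l$.

Choose linear projections $\pi_l$ of $V_l$ onto $W_l$. Then $u\mapsto(\pi_ju_j)_{j\le l}$ is a bijection from $R_l$ to $W_1\times\dots\times W_l$. Its inverse has the form $U(t)_j=t_j+v_j(t_{<j})$, where $v_j$ takes values in $\ker\pi_j$. So $R$ is defined by the equations
$$u_l=\pi_lu_l+v_l(\pi_1u_1,\dots,\pi_{l-1}u_{l-1}),\qquad 1\le l\le c .$$

Give weight $\Delta^{l-1}$ to the variables of layer $l$. It suffices to show, by induction, that $v_l$ has weighted degree less than $\Delta^{l-1}$. We have $v_1=0$. Let $l\ge2$. By induction, $U(t)_j$ has weighted degree at most $\Delta^{j-1}$ for $j<l$. Therefore $\sigma_j=\tau_j(U(t),U(t'))$ has weighted degree less than $\Delta^{j-1}$ for $j\le l$.

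In the coordinates $t$, the product on $R_{l-1}$ becomes $(t\circ t')_j=t_j+t'_j+\pi_j\sigma_j$. Multiplying the elements $(U(t),v_l(t))$ and $(U(t'),v_l(t'))$ of $R_l$ gives
$$v_l(t\circ t')-v_l(t)-v_l(t')=(1-\pi_l)\sigma_l. \tag{1}$$

Write a component of $v_l$ as a reduced polynomial, with all exponents below $p$. Suppose its top homogeneous part $H$ has weight $\omega\ge\Delta^{l-1}$. The corresponding left side of (1) is $H(t+t')-H(t)-H(t')$ plus terms of weight below $\omega$. This first expression is already reduced, and reducing the other terms does not raise their weight. The right side has weight below $\omega$.

Reduced representations are unique, so $H$ is additive, hence linear. Its weight is then at most $\Delta^{l-2}$, a contradiction. □

We reduce the general case to this one. The argument uses the critical relations of Kearnes and Szendrei [18], the idea of minimal sets from Hobby and McKenzie [16], and central extensions as in [14]. We prove everything we need.

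A *$\mathcal C$-set* is a finite nonempty set $A$ with an idempotent operation $f^A$ for each $f\in\mathcal C$, of the same arity. We require that every identity of the form
$$f(u_1,\dots,u_r)=g(u_{i_1},\dots,u_{i_l}) \tag{2}$$
that holds on $B$ also holds on $A$. In particular, projections act as projections, and $\Pi$ satisfies its identities on $A$.

Nonempty closed subsets of $\mathcal C$-sets are $\mathcal C$-sets, and so are quotients by compatible equivalences. If $e:A\to A$ satisfies $e\circ e=e$, the *retract* $e(A)$, with operations $e\circ f^A$, is also a $\mathcal C$-set (compare [5]).

Let $P$ be the set of primes at most $|B|$ simulated by $\mathcal{BK}$, or $\{2\}$ if there is none. Say that $x$ is *separated* from $R$ in degree $D$ if, for some $p\in P$, an $\mathbb F_p$-valued function of degree at most $D$ vanishes on $R$ and not at $x$. Put $D_0=\kappa+(2|B|)^{\lceil\log_2|B|\rceil}$.

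**Proposition 2.** *Suppose $\mathcal{BK}$ has few subpowers. Let $A_1,\dots,A_n$ be $\mathcal C$-sets with at most $m\le|B|$ elements each, and let $R\subseteq\prod_iA_i$ be closed under $\mathcal C$. Then every $x\in\prod_iA_i\setminus R$ is separated from $R$ in degree $D_0+m$.*

*Proof.* Choose a counterexample with $m$ least, then with $\sum_i|A_i|$ least, then with $R$ maximal. A function separating $x$ from a larger set also separates it from $R$. So $R$ is maximal among closed sets omitting $x$.

The constant $1$ separates $x$ from the empty set, so $R\neq\emptyset$ and $m\ge2$. The indicator of $x$ has degree $n$, so $n>D_0+m>\kappa+2$.

**Fact 1.** *For each $i$, some $y^i\in R$ differs from $x$ only at $i$. Moreover, $R$ projects onto every $A_i$.*

If $y^i$ did not exist, we could delete coordinate $i$ and obtain a smaller counterexample. The projection of $R$ on $A_i$ is closed, and it contains $x_i$ because of $y^j$ for $j\ne i$. By minimality it equals $A_i$. We write $y_i$ for the $i$-th coordinate of $y^i$, so $y_i\ne x_i$.

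**Fact 2.** *There is $j\ne1$ such that any two tuples of $R$ are joined by a chain in $R$ whose consecutive members agree at coordinate $1$ or at coordinate $j$.*

Let $R'=\{r\in R:r_1=x_1\}$, which is closed by idempotence. If $R'$ projects onto some $A_j$ with $j\ne1$, every tuple of $R$ agrees at $j$ with a member of $R'$, and we are done.

Otherwise all projections of $R'$ have at most $m-1$ elements. By fact 1 they contain the coordinates of $x$. By minimality of $m$, some function separates $x$ from $R'$ in degree $D_0+m-1$. Its product with $[u_1=x_1]$ separates $x$ from $R$, a contradiction.

Call a *term* any operation on $\prod_iA_i$ built from variables, constant tuples of $R$, and operations of $\mathcal C$. Terms act coordinatewise and preserve $R$. For $z\notin R$, the values $h(z)$ of the unary terms $h$ form a closed set containing $R$ and $z$. By maximality,
$$\text{for every } z\notin R,\ \text{ some unary term } h \text{ satisfies } h(z)=x. \tag{3}$$

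**Fact 3.** *If a unary term $g$ satisfies $g(x)\notin R$, then $g$ permutes every $A_i$.*

By (3), $h(g(x))=x$ for some $h$. Some power $e$ of $h\circ g$ satisfies $e\circ e=e$, and it fixes $x$. Suppose $e$ is not the identity. The retracts $e_i(A_i)$ then have smaller total size, and $e(R)$ is a closed subset of their product omitting $x$. By minimality some $F$ separates $x$ from $e(R)$. Then $F\circ e$ separates $x$ from $R$, a contradiction. So $e$ is the identity and $g$ is injective.

**Fact 4.** *No two tuples of $R$ differ in exactly one coordinate.*

Fix $i$, and write tuples as $(a,w)$ with $a\in A_i$. We first show that $(a,w),(b,w),(a,w')\in R$ implies $(b,w')\in R$. If not, (3) gives $h$ with $h(b,w')=x$. Applying $h$ to the three tuples, we find in $R$ tuples of the form $(a',x_{-i})$, $(a',c)$ and $(x_i,c)$. Take distinct $j_2,\dots,j_\kappa\ne i$. The identities of $\Pi$ give
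$$\Pi\big((a',x_{-i}),(a',c),(x_i,c);\ y^i,y^{j_2},\dots,y^{j_\kappa}\big)=x,$$
which contradicts $x\notin R$.

Thus two elements of $A_i$ with a common completion in $R$ have the same completions. This defines an equivalence on $A_i$, compatible with $\mathcal C$ because $R$ is closed. In the quotient, the image of $x$ is still outside the image of $R$, and separating functions pull back. By minimality the equivalence is equality.

**Fact 5.** *Each argument of each term is of one of two kinds.*

- *It is* active: *on every $A_i$, for all values of the other arguments, the term is a bijection in this argument.*
- *It is* inactive: *on every $A_i$, for all values of the other arguments, the term takes the same value at $x_i$ and at $y_i$.*

Fix the other arguments at tuples $\bar r$ of $R$, obtaining a unary term $g$. The tuple $g(y^i)\in R$ agrees with $g(x)$ outside $i$. By fact 4, $g(x)\in R$ holds exactly when $g_i(x_i)=g_i(y_i)$. So, for every $i$, this one condition is determined by the $i$-th coordinates of $\bar r$. By fact 2, applied to one argument at a time, it does not depend on $\bar r$ at all. Facts 3 and 1 now give the claim.

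In particular, an argument is inactive as soon as the term is constant in it for one choice of the other arguments. Fix a tuple $o\in R$. We also write $o$ for its coordinates.

**Fact 6.** *There are binary terms $*$ and $\backslash$ such that $o$ is a two-sided neutral element for $*$, and $v\mapsto u\backslash v$ is the inverse of $v\mapsto u*v$.*

The last $\kappa$ arguments of $\Pi$ are inactive, since $\Pi$ is constant in each of them when all the others equal $o$. On $A_1$, put $a=x_1$ and $b=y_1$. Then
$$\Pi(a,b,b;\,b,\dots,b)=\Pi(a,b,b;\,a,\dots,a)=a\ne b=\Pi(b,b,b;\,b,\dots,b).$$
So the first argument is active. The same computation with $\Pi(b,b,a;\,a,\dots,a)=a$ shows that the third is active.

Let $u\cdot v=\Pi(u,o,v;\,o,\dots,o)$, and let $\rho(u)=u\cdot o$ and $\lambda(v)=o\cdot v$. These two permutations fix $o$. Their inverses are their $(m!-1)$-th powers, and hence are terms. Put $u*v=\rho^{-1}(u)\cdot\lambda^{-1}(v)$. Define $u\backslash v$ by applying $v\mapsto u*v$ exactly $m!-1$ times.

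Let $\mathcal N$ be the set of unary terms whose argument is inactive, that is, those which are not permutations. As a set of maps it is finite. It is closed under composition, on either side, with any unary term.

**Fact 7.** *Every sufficiently long composition of members of $\mathcal N$ is constant.*

Let $e\in\mathcal N$ satisfy $e\circ e=e$. The term $u\mapsto e(u)\backslash u$ distinguishes $x_i$ from $y_i$, so it is a permutation. It takes the value $o$ on the whole range of $e$. Hence $e$ is constant.

In a composition of more than $|\mathcal N|$ members, two prefixes coincide, say $f=f\circ g$ with $g\in\mathcal N$. Some power $e$ of $g$ satisfies $e\circ e=e$. Then $f=f\circ e$ is constant, and so is the whole composition.

On each $A_i$, define equivalences $\beta_j$ as follows. The relation $\beta_0$ is equality, and $a\,\beta_{j+1}\,b$ holds when $g(a)\,\beta_j\,g(b)$ for all $g\in\mathcal N$. Each $\beta_j$ is preserved by unary terms. By fact 1 it is therefore preserved by all terms. So $\beta_j\subseteq\beta_{j+1}$, and by fact 7 the chain increases strictly until it has a single class.

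The class of $u$ is the image of the class of $o$ under $v\mapsto u*v$. All classes thus have the same size, and each strict step at least doubles it. Hence $\beta_c$ has a single class for $c=\lfloor\log_2m\rfloor$. The definition also gives:

(4) *Changing an inactive argument within its $\beta_j$-class does not change the value of a term modulo $\beta_{j-1}$.*

Let $Z_{ij}$ be the $\beta_j$-class of $o$, viewed inside $A_i/\beta_{j-1}$.

**Fact 8.** *There is a prime $p\le m$ such that every $(Z_{ij},*)$ is an $\mathbb F_p$-vector space. Moreover, for $u,v\in A_i/\beta_{j-1}$ and $z,z'\in Z_{ij}$,*
$$(u*z)*(v*z')=(u*v)*(z*z'). \tag{5}$$

Consider the three terms
$$(z*u)\backslash(u*z),\qquad ((u*z)*v)\backslash((u*v)*z),\qquad (u*(v*z))\backslash((u*v)*z).$$
They equal $o$ when $u=v=o$, so $z$ is inactive in them. They also equal $o$ when $z=o$. By (4), they equal $o$ in $A_i/\beta_{j-1}$ whenever $z\in Z_{ij}$. So $Z_{ij}$ is an abelian group, and (5) holds.

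The group $Z_{11}$ is nontrivial. Let $p$ be a prime dividing its order. The $p$-th power term $u\mapsto(\cdots(u*u)*\cdots)*u$ is not injective on $A_1$, so it is inactive. By (4) it sends all of every $Z_{ij}$ to $o$.

**Fact 9.** *$\mathcal{BK}$ simulates $p$. Hence $p\in P$.*

The set $Z=Z_{11}\subseteq A_1$ is closed under $\mathcal C$, by idempotence. For $f\in\mathcal C$, consider the term
$$\big(f(\bar u)*f(\bar v)\big)\backslash f(\bar u*\bar v).$$
It equals $o$ when all of $\bar v$ is $o$, so every argument in $\bar u$ is inactive. It also equals $o$ when all of $\bar u$ is $o$. By (4), $f$ is additive on $Z$. Choose linear maps $\iota:\mathbb F_p\to Z$ and $\pi:Z\to\mathbb F_p$ with $\pi\circ\iota$ the identity.

Let $t=|B|^p$. Identify $B^t$ with the tables of $p$-ary operations on $B$, their arguments being indexed by $\mathbb F_p$. Let $\mathrm{enc}(a)$ be the projection on argument $a$. For $h\in\mathcal C$ put
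$$\mathrm{dec}(h)=\pi\big(h^{A_1}(\iota(0),\dots,\iota(p-1))\big),$$
and extend $\mathrm{dec}$ arbitrarily. Then $\mathrm{dec}(\mathrm{enc}(a))=a$.

From each $f\in\mathcal C$ with arguments indexed by $(a,b)\in\mathbb F_p^2$, form the three $p$-ary operations
$$f\big((u_a)_{a,b}\big),\qquad f\big((u_b)_{a,b}\big),\qquad f\big((u_{a+b})_{a,b}\big).$$
Let $\mathrm{Add}$ be the set of these triples. It is defined by a clause with one variable for each entry of the table of $f$. Background atoms say that $f$ preserves the relations. Equalities express idempotence and identify the three tables in the head.

Taking $f$ to be a projection gives $(\mathrm{enc}(a),\mathrm{enc}(b),\mathrm{enc}(a+b))\in\mathrm{Add}$. The last condition of definition 2 follows from the identities (2) and the additivity of $f$ on $Z$.

We can now finish the proof. Choose a representative of each $\beta_j$-class in $A_i/\beta_{j-1}$, with $o$ representing its own class. By (5), this identifies $A_i/\beta_{j-1}$ with $(A_i/\beta_j)\times Z_{ij}$, with product
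$$(u,z)*(v,z')=(u*v,\ z+z'+\tau(u,v)).$$
Here $\tau$ vanishes when either argument is $o$.

Iterating, $\prod_iA_i$ takes the form required by proposition 1, with $V_l=\prod_iZ_{i,c+1-l}$ and $o=0$. Each component of $\tau_l$ depends on at most $2\log_pm$ variables over $\mathbb F_p$. Its ordinary degree is therefore at most $2(p-1)\log_pm<2m$.

So $R$ is the zero set of polynomials of ordinary degree at most $(2m)^{c-1}\le D_0$. Each variable depends on a single coordinate $i$, and one of these polynomials is nonzero at $x$. Since $p\in P$, it separates $x$ from $R$, a contradiction. □

*Proof of theorem 2.* Put $D=D_0+|B|$. Let $\Phi(x)$ be the vector of all indicators $[x_I=v]$ with $|I|\le kD$. Its length $M$ is at most $(n|B|+1)^{kD}$. For $X\subseteq B^n$ define
$$\mathrm{cl}(X)=\{x:\ \Phi(x)\text{ lies in the }\mathbb F_p\text{-span of }\Phi(X)\text{ for every }p\in P\}.$$

We claim that a $k$-clause program covering $X$ also covers $\mathrm{cl}(X)$. Let $x$ be a tuple it does not cover. Proposition 2 separates $x$ from each clause in degree $D$. Since $k=1$ or $|P|=1$, all these functions take values in the same field. As in [21], we multiply them. The product is a linear form in $\Phi$ that vanishes on $X$ and not at $x$. Thus $x\notin\mathrm{cl}(X)$.

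The algorithm draws a sample and discards conflicting examples, in the spirit of [19]. Let $X$ denote the remaining positive examples. While some remaining negative example $x$ lies in $\mathrm{cl}(X)$, Gaussian elimination finds $X'\subseteq X$ with $|X'|\le|P|M$ and $x\in\mathrm{cl}(X')$. Discard $x$ and $X'$. At the end, output a circuit $h$ for $\mathrm{cl}(X)$.

The circuit errs only on discarded examples. The discarded groups are disjoint and have at most $\alpha=|P|M+1$ members each. By the claim, every $k$-clause program errs on a member of each group. So the sample error of $h$ is at most $\alpha$ times that of any $k$-clause program.

Every possible output is the closure of at most $|P|M$ tuples, so there are at most $(|B|^n+1)^{|P|M}$ of them. By Hoeffding's inequality, a sample of size polynomial in $n$, $M$ and $1/\varepsilon$ has the following property with probability at least $3/4$. It estimates the errors of all possible outputs to within $\varepsilon/2$, and that of a fixed optimal program to within $\varepsilon/(2\alpha)$. Then $\mathrm{err}(h)\le\alpha\cdot\mathrm{opt}+\varepsilon$. □

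## 4 Result on background knowledge simulating two primes

**Theorem 3.** *Assume* (L), *and suppose $\mathcal{BK}$ simulates two distinct primes $p$ and $q$. Let $c>0$. No polynomial-time learner achieves error at most $1/2-n^{-c}$, with probability at least $3/4$, on every distribution labelled without noise by a two-clause program of size at most $n^2$. In particular, for $k\ge2$, Approx$(\mathcal{BK},k)$ is not approximable to within any factor.*

Each example will contain two tables of LWE samples, one for each prime. Each clause tests one entry of its own table. An entry occasionally fails its test, and these failures are too frequent to ignore. We therefore add an encrypted offset between the two tested positions. It is chosen so that the two clauses never both meet a failing entry.

The decoding of the offset borrows the idea of rounding additive shares separately [12]. Expanding samples into subexponentially many features is an idea used in [2] and [23].

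Throughout, $d$ is large. Let $Q_p$ and $Q_q$ be the least powers of $p$ and $q$ that are at least $\sqrt d\log d$, and let $Q=Q_pQ_q$. Let $L$ be the least integer with $(4/3)^L>d^2$. Then $L=O(\log d)$ and $4^L=d^{O(1)}$. Fix secrets $s_p\in\mathbb Z_{Q_p}^d$, $s_q\in\mathbb Z_{Q_q}^d$ and $s\in\mathbb Z_Q^d$. The *residual* of a pair $(a,b)$ is $b$ minus the inner product of $a$ with the secret of the corresponding modulus.

**Step 1: the tables.** A *$p$-block* is a list of $2d$ pairs modulo $Q_p$. It *passes* if all its residuals have representatives in $[-Q_p/4,Q_p/4]$. A *$p$-table* is a family of $p$-blocks indexed by $\mathbb Z_4^L$. We define $q$-blocks and $q$-tables in the same way.

**Fact 10.** *A uniform block passes with probability at most $2^{-d}$. A table of LWE samples has more than $d$ failing blocks with probability at most $2^{-d}$.*

A uniform residual lies in the interval with probability at most $2/3$, and $(2/3)^{2d}\le2^{-d}$. By the Gaussian tail bound, a block of LWE samples fails with probability $\eta\le2d\,e^{-\Omega(\log^2d)}=d^{-\omega(1)}$. Blocks fail independently, so the second probability is at most $(4^L\eta)^d\le2^{-d}$.

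**Step 2: the pointer.** A *pointer* is a list of $L$ pairs modulo $Q$, with residuals $z_1,\dots,z_L$. Since $Q_p$ and $Q_q$ are coprime, there are integers $c_p,c_q$ with
$$\frac{c_p}{Q_p}-\frac{c_q}{Q_q}=\frac1Q .$$
The pointer determines two positions $i,j\in\mathbb Z_4^L$:
$$i_l=\lfloor4c_pz_l/Q_p\rfloor\bmod4,\qquad j_l=\lfloor4c_qz_l/Q_q\rfloor\bmod4 .$$
The digit $i_l$ depends only on $z_l\bmod Q_p$, and $j_l$ depends only on $z_l\bmod Q_q$.

**Fact 11.** *Let $\theta\in\{0,1,2,3\}^L$. If $z_l\equiv\lfloor\theta_lQ/4\rfloor+e_l \pmod Q$ with $|e_l|\le Q/5$ for all $l$, then $i-j-\theta\in\{-1,0,1\}^L$ in $\mathbb Z_4^L$.*

The two numbers being rounded differ by $4z_l/Q$. Modulo 4 this is $\theta_l+\delta$, with $|\delta|\le4(|e_l|+1)/Q\le1$.

**Step 3: the target.** A *word* consists of a $p$-table, a $q$-table and a pointer. It is *accepted* if block $i$ of its $p$-table passes, or block $j$ of its $q$-table passes.

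**Step 4: the examples.** A *negative word* is uniform. A *positive word* is generated as follows.

1. Fill both tables with LWE samples. Let $E_p,E_q\subseteq\mathbb Z_4^L$ be the sets of failing positions.
2. Let $\theta$ be the first element of $\mathbb Z_4^L$ outside $E_p-E_q+\{-1,0,1\}^L$. If there is none, let $\theta=0$.
3. Form the pointer from $L$ LWE samples with secret $s$, adding $\lfloor\theta_lQ/4\rfloor$ to the second component of the $l$-th sample.

Theorem 3 follows from three propositions.

**Proposition 3.** *For any secrets, a positive word is rejected, and a negative word is accepted, with probability $O(2^{-d})$.*

*Proof.* In a negative word the pointer is independent of the tables, so fact 10 applies to the two selected blocks.

In a positive word, $|E_p|,|E_q|\le d$ except with probability $2\cdot2^{-d}$. Since $Q\ge d\log^2d$, all pointer errors are at most $Q/5$ in absolute value, except with probability $e^{-\Omega(d\log^4d)}$. Suppose these bounds hold. The set $E_p-E_q+\{-1,0,1\}^L$ has at most $d^2\,3^L<4^L$ elements, so $\theta$ lies outside it. If both $i\in E_p$ and $j\in E_q$, fact 11 would place $\theta$ inside it. Hence one of the two selected blocks passes. □

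**Proposition 4.** *Words can be mapped to tuples of $B^n$, with $n=2^{O(\sqrt d\log^3d)}$, in time polynomial in $n$ and without knowing the secrets, so that the following holds. For any secrets, some two-clause program of size at most $n^2$ covers the image of a word exactly when the word is accepted.*

*Proof.* View a word as a string of $d^{O(1)}$ symbols from $\{0,\dots,Q-1\}$. We first recall an argument used in [3]. Suppose $z=\sum_rw_r$, where each $w_r$ is a nonnegative integer depending on one symbol. Then every $\mathbb F_p$-valued function of $z\bmod Q_p$ has degree less than $Q_p$.

Indeed, $(1+X)^{Q_p}=1+X^{Q_p}$ over $\mathbb F_p$. So for $0\le\nu<Q_p$, the value $\binom z\nu\bmod p$ depends only on $z\bmod Q_p$. These $Q_p$ functions form a basis, because their table of values is unitriangular. Finally, Vandermonde's identity writes $\binom z\nu$ as a sum of products that each involve at most $\nu$ symbols.

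Every residual is congruent to a sum of this form. For $1\le r\le2d$, define over $\mathbb F_p$
$$F_r=\sum_{u\in\mathbb Z_4^L}\Big(\prod_{l=1}^L[i_l=u_l]\Big)\cdot\big[\text{residual $r$ of $p$-block $u$ is outside }[-Q_p/4,Q_p/4]\big].$$
Each of the $L+1$ factors is a function of one residual modulo $Q_p$. So $F_r$ has degree at most $(L+1)Q_p$. Block $i$ passes exactly when all the $F_r$ vanish. The same construction applies to the $q$-table over $\mathbb F_q$.

List all indicators involving at most $(L+1)\max(Q_p,Q_q)=O(\sqrt d\log^2d)$ symbols. Their number is $N=2^{O(\sqrt d\log^3d)}$. Map a word to the list of their values, encoded once for $p$ and once for $q$ as in definition 2. Then $n=\Theta(N)$.

Each of the two acceptance conditions is a system of $2d$ homogeneous linear equations in these values. Lemma 1 gives one clause for each, of total size $O(dN)\le n^2$. □

**Proposition 5.** *Assume* (L), *and choose the secrets uniformly and independently. An algorithm running in time $2^{O(\sqrt d\log^3d)}$ has advantage $o(1)$ in distinguishing a source of positive words from a source of negative words.*

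*Proof.* We make three replacements, each in all the words at once.

First, replace the pointers by uniform pairs. A distinguisher for modulus $Q$ can choose $s_p$ and $s_q$ itself, generate the tables, compute $\theta$, and add the shifts to its challenge pairs. If these are LWE samples, it obtains positive words. If they are uniform, the shifted pairs are uniform and independent of the tables. By (L), this replacement changes the acceptance probability by $o(1)$.

The three parts of a word are now independent, and $E_p$ and $E_q$ are no longer needed to generate it. Second, replace the $p$-tables by uniform ones, using (L) with modulus $Q_p$. Third, replace the $q$-tables, using (L) with modulus $Q_q$. The result is a source of negative words. □

*Proof of theorem 3.* Suppose the learner exists. To generate an example, toss a fair label, take a positive or negative word accordingly, and apply proposition 4. Run the learner, and test its output on $\lceil n^{3c}\rceil$ fresh examples. Accept if the observed error is at most $1/2-n^{-c}/2$. This takes time $n^{O(1)}=2^{O(\sqrt d\log^3d)}$.

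By proposition 3, all the labels drawn agree with the two-clause program, except with probability $n^{O(1)}2^{-d}=o(1)$. The learner's guarantee and Hoeffding's inequality show that we accept with probability at least $3/4-o(1)$.

Now replace the source of positive words by a source of negative words. The labels become independent of the tuples, and we accept with probability $o(1)$. This contradicts proposition 5. □

## 5 Result on the growth of the factor with the number of clauses

We return to the link studied in [20] between the factor and the number of clauses. We use the low-noise form of the hypothesis that noisy linear equations are hard.

**(N$_p$)** For every constant $0<\delta<1$, polynomial-time algorithms have advantage $o(1)$ in distinguishing uniform pairs from pairs $(a,\langle a,s\rangle+e)$ over $\mathbb F_p$. Here $a$ and the common secret $s$ are uniform in $\mathbb F_p^d$, and $e$ is uniform with probability $d^{-\delta}$ and zero otherwise.

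**Theorem 4.** *Assume* (N$_p$), *and suppose $\mathcal{BK}$ simulates $p$. For every fixed $k\ge1$ and $\zeta>0$, Approx$(\mathcal{BK},k)$ is not approximable to within $n^{k-\zeta}$. When $\mathcal{BK}$ is the addition table of $\mathbb F_p$, the problem is unconditionally approximable to within $O(n^k)$.*

*Proof.* An example consists of $k$ blocks of $r=\lceil\log^2d\rceil$ pairs, encoded symbol by symbol, so that $n=\Theta(dr)$. Positive examples consist of noisy equations, and negative examples are uniform. The two labels are equally likely.

By lemma 1, one clause can test that all the equations of a given block hold exactly. The program with one such clause per block has error at most $(rd^{-\delta})^k+kp^{-r}$.

Choose $\delta<1$ with $\delta k>k-\zeta$. Then $n^{k-\zeta}\cdot\mathrm{opt}=o(1)$. An approximation algorithm run with $\varepsilon=1/8$ would achieve error at most $1/4$. Testing its output as in section 4 distinguishes noisy equations from uniform pairs.

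Over the addition table of $\mathbb F_p$, every clause defines an affine subspace or the empty set. The algorithm of theorem 2 then works with $P=\{p\}$ and $D=1$, and gives the factor $(np+1)^k+1$. □

## 6 Consequences on learnability

The hardness results in theorem 1 use no noise. Under (L) and (F), the following are therefore equivalent for every finite background knowledge:

- two-clause programs are PAC learnable with unrestricted hypotheses;
- for every fixed $k$, the error of the best $k$-clause program is approximable to within a polynomial factor;
- the background knowledge has few subpowers and simulates at most one prime.

In this case theorem 2 also applies to polylogarithmically many clauses, and gives a quasi-polynomial factor in quasi-polynomial time. This is the order of the factor considered in [20].

As an illustration, let $\mathcal{BK}$ be the addition table of $\mathbb Z_m$. It has few subpowers, by the operation $u-v+w$. It simulates each prime dividing $m$, through the subgroup of that order.

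It simulates no other prime $p$. Indeed, the average $f(u_1,\dots,u_p)=p^{-1}\sum_lu_l$ is then a polymorphism. Given a simulation, the map $\mathrm{dec}(f(\mathrm{enc}(a_1),\dots,\mathrm{enc}(a_p)))$ would be additive, symmetric and idempotent on $\mathbb F_p$. Its $p$ equal coefficients would sum to $1$, which is impossible.

So one clause is learnable for every $m$, as was known [15]. Under (L), two clauses are learnable exactly when $m$ is a prime power.

Our results concern non-recursive programs over fixed finite background knowledge. Within the tractable case, and under (N$_p$), we determine the exponent of the factor up to a constant when a prime $p$ is simulated, and exactly for addition modulo $p$. We prove no lower bound on the factor when no prime is simulated.
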